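# Sharp Error Bounds for Imputation in Density Estimation with Logistic Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tokdar (2007) approximated a logistic Gaussian process prior by imputing the process from finitely many nodes. For a fixed sample size $n$, and under a uniform Hölder condition of order $q$, he proved that the Kullback-Leibler divergence between the exact and approximate predictive densities vanishes with the mesh $\delta$. We determine the rate. On regular grids, the worst divergence over all samples and all such priors has order $(n^2\delta^{2q})^2$, and order $(n\delta^{2q})^2$ if the covariance is fixed, whenever these quantities are at most one. For a fixed covariance and data drawn from the model, the expected divergence is at most the largest imputation variance, for every $n$. Matérn priors on regular grids attain this order. We also replace the uniform Hölder condition by a moment condition. For the squared exponential prior of Tokdar's examples, $O(\log^2 n)$ nodes per axis suffice for all samples.

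*Keywords and Phrases:* Bayesian nonparametrics, Coupling, Imputation, Predictive process.

## 1 Introduction

The logistic Gaussian process prior of Leonard (1978) and Lenk (1988) models a density as the normalized exponential of a Gaussian process. Its likelihood involves the whole sample path, so computation requires an approximation. Tokdar (2007) proposed to replace the process by its conditional mean given its values at a set of nodes. His Theorem 3.1 shows that the resulting predictive density converges to the exact one as the nodes fill the domain.

That theorem gives no rate and holds the sample size fixed. It also needs bounded covariance parameters, which excludes the priors in his own examples. Tokdar (2011) bounded the prior error through the imputation variance, and noted that those bounds do not cover the posterior.

Later work addresses related questions. Stability bounds such as those of Dashti and Stuart (2011) and Sprungk (2020) have constants that depend on the likelihood. Zahm et al. (2022) and Baptista, Hosseini and Hsu (2026) study approximations that keep the unresolved part of the process at its prior law. For our likelihood, the gradient bound of Zahm et al. is in the worst case of order $n^2v$, where $v$ is the largest imputation variance. For regression with Gaussian noise, finite sample bounds are given by Huggins et al. (2018), Burt, Rasmussen and van der Wilk (2019) and Daskalakis, Dellaportas and Panos (2020). Kim, Bhattacharya and Pati (2025) and Kim et al. (2026) prove contraction rates for grid based priors, which compare the approximate posterior with the truth rather than with the exact posterior.

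Our aim is to find how large the imputation error can be. For a fixed covariance we bound it by $22(n+1)^2v^2$ for every sample, assuming only continuous paths. Mixing over covariances costs a further factor $(n+1)^2$, and both orders are sharp. The main tool is an inequality which, for a fixed covariance, bounds the error by the posterior mean of a single random variable that does not depend on $n$. When the data come from the model, the errors at all sample sizes are therefore dominated by one martingale.

Section 2 sets up the notation and Section 3 states the main results. Section 4 treats unbounded covariance parameters, Section 5 gives two examples, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 Logistic Gaussian Process Priors and Imputation

Let $\mathcal I=[0,1]^d$. For $w\in C(\mathcal I)$ put
$$A(w)=\log\int_{\mathcal I}e^{w},\qquad f_w=e^{w-A(w)}.$$
Let $\gamma\sim H$. Given $\gamma$, let $W$ be a zero mean Gaussian process with continuous paths and a possibly singular covariance $\sigma_\gamma$, measurable in $\gamma$. We say that the covariance is *fixed* if $H$ is a point mass.

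For a set $T\subset\mathcal I$ of $m$ nodes, define
$$Z(t)=E[W(t)\mid W|_T,\gamma],\qquad X=W-Z,\qquad v(\gamma)=\sup_t\operatorname{Var}[X(t)\mid\gamma].$$
Given $\gamma$, the processes $Z$ and $X$ are independent. For a fixed covariance we write $v$ for $v(\gamma)$.

Let $\mathbf y=(y_1,\dots,y_n)\in\mathcal I^n$ and $N=n+1$. Let $\hat f_W$ and $\hat f_Z$ be the predictive densities under the models $f=f_W$ and $f=f_Z$. Let $H_W$ and $H_Z$ be the corresponding posteriors of $\gamma$, which we assume to be proper. With $K(f,g)=\int f\log(f/g)$, the error of interest is
$$K_n=K(\hat f_W,\hat f_Z).$$

Tokdar's condition is that, for constants $c,q>0$ and all $s,t,\gamma$,
$$\operatorname{Var}[W(s)-W(t)\mid\gamma]^{1/2}\le c\|s-t\|^q. \tag{1}$$
It makes both posteriors proper (see Theorem 4.1). With $\delta=\sup_t\min_{s\in T}\|t-s\|$, prediction from the nearest node gives $v(\gamma)\le c^2\delta^{2q}$. His theorem says that, under (1), $K_n\to0$ as $\delta\to0$ with $n$ fixed.

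## 3 The Error of Imputation

### 3.1 Bounds for Every Sample

**Theorem 3.1** *The following hold for every $T$, every $n\ge0$ and every $\mathbf y$.*

*(a) For a fixed covariance,*
$$K_n\le\min\{4Nv,\ 22N^2v^2\}.$$

*(b) For any $H$,*
$$K_n\le22N^4\max\Big\{\int v(\gamma)^2\,dH_W,\ \int v(\gamma)^2\,dH_Z\Big\}.$$

*In particular, (1) implies $K_n\le22c^4N^4\delta^{4q}$, and $K_n\le22c^4N^2\delta^{4q}$ if the covariance is fixed.*

The powers of $n$ and $\delta$ cannot be improved.

**Theorem 3.2** *There is $b>0$, depending only on $d$, with the following property. Let $0<q\le1$, $n\ge1$, $j\ge2$ and $T=\{0,\frac1{2j},\frac2{2j},\dots,1\}^d$. There are priors satisfying (1) with $c=9$, and samples of size $n$, such that*

*(a) the covariance is fixed and $K_n\ge b\min\{1,n\delta^{2q}\}^2$;*

*(b) $H$ is supported on at most two points and $K_n\ge b\min\{1,n^2\delta^{2q}\}^2$.*

**Remark** On these grids, convergence that is uniform over samples and over this class of priors holds exactly when $n^2\delta^{2q}\to0$. For fixed covariances it holds exactly when $n\delta^{2q}\to0$. The priors in Theorem 3.2 have rank at most two and depend on $n$ and $T$. A particular prior may do better.

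### 3.2 Bounds for All Sample Sizes

In the next theorem, $E[\,\cdot\mid\mathbf y]$ refers to the exact posterior. Thus $W$ is an exact posterior draw, and $Z$ is imputed from that same draw.

**Theorem 3.3** *Let the covariance be fixed.*

*(a) For every $T$, $n$ and $\mathbf y$,*
$$K_n\le E[K(f_W,f_Z)\mid\mathbf y]. \tag{2}$$

*(b) Let $W$ be drawn from the prior, and let $y_1,y_2,\dots$ be independent draws from $f_W$. Then $EK_n\le v$ for every $n$. If $v\le1/64$, then for every $\alpha\in(0,1)$,*
$$\Pr\Big\{\sup_{n\ge0}K_n>64\,v\log(2/\alpha)\Big\}\le\alpha .$$

**Remark** The chain rule for relative entropy, used as in Clarke and Barron (1990), bounds the average of $EK_0,\dots,EK_n$ by $v$. For a single sample size it gives only $Nv$. Part (b) removes the factor $N$ and controls the whole sequence at once.

## 4 Unbounded Covariance Parameters

Now let the constant in (1) be a finite measurable function $c(\gamma)$, and put
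$$D(\gamma)=\{1+nc(\gamma)^2\}^{d/(2q)}.$$

**Theorem 4.1** *If $\int D^n\,dH<\infty$, then both posteriors are proper, and for every $T$ and $p\ge1$,*
$$\sup_{\mathbf y}K_n\le22N^4\Big\{C^N\int v(\gamma)^{2p}D(\gamma)^n\,dH\Big\}^{1/p}.$$
*Here $C$ depends only on $d$, $q$ and a median of $c(\gamma)$. In particular, if $\int c(\gamma)^{4+nd/q}\,dH<\infty$, then $\sup_{\mathbf y}K_n=O(\delta^{4q})$ for that $n$.*

**Remark** Tokdar (2007) did not expect convergence to be uniform over samples when $H$ merely has exponential tails. Theorem 4.1 shows that it is, and that a polynomial moment is enough.

## 5 Examples

### 5.1 The Squared Exponential Prior

The examples in Tokdar (2007) use $\sigma_\gamma(s,t)=\tau^2\exp\{-\sum_l\beta_l^2(s_l-t_l)^2\}$. The parameters are independent, $\tau^2$ has a gamma law, and each $\beta_l$ has density proportional to $\beta^{r-1}\exp(\beta/\lambda-e^{\beta/\lambda})$ on $(0,\infty)$.

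**Corollary 5.1** *For this prior, let $T=\{0,\frac1{M-1},\dots,1\}^d$ with $M\ge2$. There are constants $C,C'$, depending only on $d$ and $H$, such that*
$$\sup_{\mathbf y}K_n\le N^{d+7}\Big\{\frac{C\log^2(NM)}{M}\Big\}^{2M}.$$
*Hence $\sup_{\mathbf y}K_n\le e^{-M}$ whenever $M\ge C'\log^2(N+1)$.*

### 5.2 Matérn Priors

**Proposition 5.2** *Let $W$ be a Matérn process with fixed parameters and smoothness $\nu>0$, and let the data be as in Theorem 3.3(b). There is $b>0$ such that every set of $m\ge1$ nodes satisfies $\liminf_nEK_n\ge b\,m^{-2\nu/d}$. On regular grids,*
$$\sup_nEK_n\asymp m^{-2\nu/d}.$$

## 6 Discussion

The imputation variance can be computed before any data are seen. Our results turn it into a guarantee for the predictive density. Theorems 3.1 and 3.3 use only that, given $\gamma$, the process $Z$ has finite rank and is independent of $X$. They therefore also cover truncated Karhunen-Loève expansions.

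Theorem 3.3 relies on log-concavity of the posterior, and we do not claim it for mixtures over $\gamma$. We also treat only deterministic nodes, with the same $H$ in both models. Random node selection, numerical truncation of $H$ and Monte Carlo error are not covered.

## Appendix: Proofs

The proofs combine several known devices. These are the synchronous coupling of diffusions (see Huggins and Zou 2017), the three point identity of Chen and Teboulle (1993), and Gaussian interpolation. The last of these exploits the cancellation of first order terms that is familiar from weak error analysis (Charrier 2012).

We also use the inequality of Brascamp and Lieb (1976, Theorem 4.1). Under a probability density $e^{-V}$ with $\nabla^2V$ positive definite, it states that
$$\operatorname{Var}\Phi\le E[\nabla\Phi^{\mathrm T}(\nabla^2V)^{-1}\nabla\Phi].$$

### Preliminaries

Write $f(g)$ for the integral of $g$ against a density or measure $f$. Write $\operatorname{Cov}_w$, $\operatorname{Var}_w$ and $\operatorname{sd}_w$ for moments under $f_w$. The log likelihood is $\ell(w)=n\{P_n(w)-A(w)\}$, where $P_n$ is the empirical measure (any probability measure if $n=0$). The derivative of $f_w(g)$ in a direction $e$ is $\operatorname{Cov}_w(g,e)$. The derivative of a covariance is the corresponding third central moment.

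Fix $\gamma$. We can write
$$Z=\sum_{i\le m}\zeta_i\psi_i,\qquad X=\sum_j\xi_je_j,$$
with continuous $\psi_i,e_j$ and independent standard normal coefficients, the series converging uniformly almost surely.

By the theorems of Doob and Fernique, the supremum of the sup-norms of the partial sums has all exponential moments. Since $|\log f_w|\le2\|w\|_\infty$, dominated convergence applies when $X$ is replaced by its partial sums. The marginal likelihoods, $K_n$ and the right side of (2) all converge, and truncation does not increase $v$. In proving upper bounds for fixed $\gamma$, we may therefore assume that $X$ has finite rank.

Define
$$r_w=\sum_j(P_n-f_w)(e_j)\,e_j,\qquad h_w=\sum_j\{e_j-f_w(e_j)\}^2.$$
Since $|\sum_je_j(s)e_j(t)|\le v$, we have
$$|r_w|\le2v,\qquad0\le h_w\le4v,\qquad f_w(h_w)=\sum_j\operatorname{Var}_w(e_j)\le v. \tag{3}$$

We prove Theorem 3.3 first, as the other results use it.

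### Proof of Theorem 3.3

**Part (a).** For $n=0$ this is joint convexity of $K$, so let $n\ge1$. Let $\pi$ be the exact posterior density of $(\zeta,\xi)$, and let $\pi^*$ be the posterior density of $\zeta$ under the imputed model. Then
$$\partial_{\zeta_i}\log\pi=-\zeta_i+n(P_n-f_W)(\psi_i),\qquad\partial_{\zeta_i}\log\pi^*=-\zeta_i+n(P_n-f_Z)(\psi_i).$$

Both log densities have globally Lipschitz gradients. The Langevin diffusions with these gradients as drifts, and with noise $\sqrt2\,dB$, therefore have strong solutions and preserve $\pi$ and $\pi^*$. Start both in stationarity, and use the same Brownian motion for their $\zeta$ coordinates. Call them $(\zeta_u,\xi_u)$ and $\zeta'_u$, with associated functions $W_u$, $Z_u$ and $Z'_u$. The noise cancels in $\zeta_u-\zeta'_u$, and so does $P_n$. Thus
$$\frac12\frac d{du}|\zeta_u-\zeta'_u|^2=-|\zeta_u-\zeta'_u|^2-n(f_{W_u}-f_{Z'_u})(Z_u-Z'_u).$$

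Substituting $\log f_z=z-A(z)$ verifies the identity
$$(f_w-f_{z'})(z-z')=K(f_w,f_{z'})+K(f_{z'},f_z)-K(f_w,f_z).$$
Insert it, discard the nonpositive terms $-|\zeta_u-\zeta_u'|^2$ and $-nK(f_{Z_u'},f_{Z_u})$, integrate over $[0,U]$ and take expectations. By stationarity,
$$\frac1U\int_0^UEK(f_{W_u},f_{Z'_u})\,du\le E[K(f_W,f_Z)\mid\mathbf y]+\frac{E|\zeta_0-\zeta'_0|^2}{2nU}.$$
Now $Ef_{W_u}=\hat f_W$ and $Ef_{Z'_u}=\hat f_Z$. By joint convexity, the integrand on the left is at least $K_n$. Letting $U\to\infty$ proves (2).

**A bound on the right side of (2).** Put
$$J=E_\pi[(f_W-f_Z)(X)]=E_\pi[K(f_W,f_Z)+K(f_Z,f_W)].$$
Write $J=\sum_jE_\pi[\xi_j(f_W-f_Z)(e_j)]$ and integrate by parts in each $\xi_j$. This gives
$$J=E_\pi f_W(h_W)+nE_\pi(f_W-f_Z)(r_W)\le v+2nv\,E_\pi\|f_W-f_Z\|_1.$$
By Pinsker's inequality, the last expectation is at most $\min\{2,\sqrt J\}$. Using $2nv\sqrt J\le J/2+2n^2v^2$, we obtain
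$$E[K(f_W,f_Z)\mid\mathbf y]\le\min\{(4n+1)v,\ 2v+4n^2v^2\}. \tag{4}$$

**Part (b).** Averaging (2) over the data gives $EK_n\le EK(f_W,f_Z)$. This is at most $v$, by (4) with $n=0$.

For the second claim we may assume $0<v\le1/64$. Let $\tilde X=X-f_Z(X)$ and $\Lambda(s)=\log f_Z(e^{s\tilde X})$. The function $\Lambda$ is convex and nonnegative, and $e^x\le x+e^{x^2}$. Hence
$$K(f_W,f_Z)=\Lambda'(1)-\Lambda(1)\le\Lambda(2)\le\log f_Z(e^{4\tilde X^2}).$$
Under the prior and given $Z$, each $\tilde X(t)$ is centered normal with variance at most $4v$. Since $1/(64v)\ge1$, Jensen's inequality gives
$$Ee^{K(f_W,f_Z)/(64v)}\le Ef_Z\big(e^{\tilde X^2/(16v)}\big)\le\sqrt2.$$
By (2) and Jensen's inequality,
$$e^{K_n/(64v)}\le E\big[e^{K(f_W,f_Z)/(64v)}\mid y_1,\dots,y_n\big].$$
The right side is a nonnegative martingale with mean at most $\sqrt2$. Doob's maximal inequality completes the proof. ∎

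### Proof of Theorem 3.1

**Part (a).** By (2) and (4), $K_n\le4Nv$. If $N^2v>1/8$, they also give $K_n\le2v+4n^2v^2\le20N^2v^2$. It remains to treat $N^2v\le1/8$. The estimates (5) and (6) below hold for all $v$.

Put $W_s=Z+\sqrt sX$ for $0\le s\le1$. Let $L_s(\mathbf y)$, $E_s$ and $\hat f_s$ be the marginal likelihood, posterior expectation and predictive density under this prior. Let $\partial_j$ denote the derivative in the direction $e_j$. Gaussian integration by parts gives
$$\frac d{ds}E\Phi(W_s)=\frac12\sum_jE\,\partial_j^2\Phi(W_s)$$
for smooth $\Phi$ whose derivatives grow at most exponentially. Taking $\Phi=e^\ell$ shows that $\frac d{ds}\log L_s=\frac12E_sG$, where
$$G(w)=n^2\sum_j\{(P_n-f_w)(e_j)\}^2-nf_w(h_w).$$
The sum equals $(P_n-f_w)(r_w)\le4v$. Therefore
$$-\frac{nv}2\le\frac d{ds}\log L_s\le2n^2v. \tag{5}$$
As $\hat f_s(t)=L_s(\mathbf y,t)/L_s(\mathbf y)$, the function $u_s=\frac d{ds}\log\hat f_s$ satisfies $|u_s|\le\frac52N^2v$.

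We next bound $u_s$ more sharply in mean square. Fix a bounded $g$ and let $F(w)=f_w(g)$. Taking $\Phi=Fe^\ell$ gives
$$\frac d{ds}\hat f_s(g)=E_s\operatorname{Cov}_w\big(g,\tfrac12h_w+nr_w\big)+\tfrac12\operatorname{Cov}^{(s)}(F,G),$$
where the superscript $(s)$ marks moments under $E_s$. Let $S$ be the standard deviation of $g$ under $\hat f_s$, so that $E_s\operatorname{Var}_w(g)\le S^2$. By (3), the first term is at most $(2n+1)vS$ in absolute value.

The second term vanishes if $n=0$, so let $n\ge1$. Write $w_a$ for the value of $W_s$ at the coefficient vector $a$. The Hessian of the negative log posterior is the quadratic form $|a|^2+n\operatorname{Var}_w(w_a)$. Suppose that a functional $\Psi$ has derivative $e\mapsto\operatorname{Cov}_w(e,k_w)$. The Brascamp-Lieb inequality then gives
$$\operatorname{Var}^{(s)}\Psi\le E_s\sup_a\big\{2\operatorname{Cov}_w(w_a,k_w)-|a|^2-n\operatorname{Var}_w(w_a)\big\}\le\frac1nE_s\operatorname{Var}_w(k_w).$$
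For $F$ we have $k_w=g$. For $G$ we have $k_w=-2n^2r_w-nh_w$, so $\operatorname{sd}_w(k_w)\le2n(2n+1)v$. By Cauchy-Schwarz, the second term is also at most $(2n+1)vS$ in absolute value.

Thus $|\hat f_s(u_sg)|\le4NvS$. Choosing $g=u_s$ yields
$$\hat f_s(u_s^2)\le16N^2v^2. \tag{6}$$
If $N^2v\le1/8$, then $\hat f_s/\hat f_0\le e^{5/16}$. Hence
$$K_n\le\int\frac{(\hat f_1-\hat f_0)^2}{\hat f_0}\le\int_0^1\!\!\int\frac{\hat f_s^2u_s^2}{\hat f_0}\,dt\,ds\le16e^{5/16}N^2v^2\le22N^2v^2.$$

**Part (b).** Let $V$ be the maximum in the statement, and assume that it is finite. The chain rule for $K$ and part (a) give
$$K_n\le K(H_W,H_Z)+22N^2V.$$
Let $\rho(\gamma)$ be the log ratio of the exact and imputed marginal likelihoods given $\gamma$. By (5), $|\rho(\gamma)|\le2n^2v(\gamma)$. Let $g_W$ and $g_Z$ be the densities of $H_W$ and $H_Z$ with respect to $H$. Since $\log(g_W/g_Z)-\rho$ is constant,
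$$\Delta:=K(H_W,H_Z)+K(H_Z,H_W)=\int\rho\,(g_W-g_Z)\,dH<\infty.$$
For positive $x,x'$ we have $(x-x')^2/(x+x')\le\frac12(x-x')\log(x/x')$. Cauchy-Schwarz therefore gives
$$\Delta^2\le\frac\Delta2\int\rho^2(g_W+g_Z)\,dH,$$
so $\Delta\le4n^4V$. Finally, $4n^4+22N^2\le22N^4$. ∎

### Proof of Theorem 3.2

Let $\phi(t)=\sin(2\pi jt_1)$, which vanishes on $T$, and let $\psi(t)=\cos(2\pi t_1)$. Let $\zeta$ and $\xi$ be independent standard normals. The $q$-Hölder constants of $\phi$ and $\psi$ are at most $2\pi j^q$ and $2\pi$. So for $0<a\le j^{-q}$, both $a\xi\phi$ and $\zeta\psi+a\xi\phi$ satisfy (1) with $c=9$. Also $\delta=\sqrt d/(4j)$, so $j^{-2q}\ge\delta^{2q}/d$.

Place all observations at a point with first coordinate $1/(4j)$. There $\phi=1$ and $\psi\ge0.7$. Put $B(\theta)=A(\theta\phi)=A(\theta\psi)$. This function is even, $0<B''\le1$, and $B'(\theta)\to1$ as $\theta\to\infty$.

**Part (a).** Take $W=\theta\phi$ with $\theta=a\xi$ and $a^2=\min\{j^{-2q},1/n\}$. Then $Z=0$ and $\hat f_Z(\phi)=0$. Put $x=na^2\le1$ and $\mu=\hat f_W(\phi)=EB'(\theta)$, with all expectations taken under the posterior.

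The posterior density of $\theta$ is $e^{n\theta}$ times an even function. Hence $Eg(\theta)=E[g(|\theta|)\tanh(n|\theta|)]$ for odd $g$. In particular $0\le\mu\le1$. With $\kappa=\inf_{0<\theta\le4}B'(\theta)/\theta\in(0,1]$, the same identity gives
$$\mu\ge\kappa\,(E\theta-E\theta^2/4).$$
Integration by parts gives $E\theta=x(1-\mu)$, and the Brascamp-Lieb inequality gives $\operatorname{Var}\theta\le a^2$. So $E\theta^2\le2x$ and $\mu\ge\kappa x(1/2-\mu)$. It follows that $\mu\ge\kappa x/4$. Pinsker's inequality gives $K_n\ge\mu^2/2$, which proves (a).

**Part (b).** For $n$ below any absolute constant, (b) follows from (a). We may therefore take $n$ large. Let
$$W=\tau(\zeta\psi+a\xi\phi),\qquad\gamma=\tau\in\{0,1\},\qquad a^2=\min\{j^{-2q},n^{-2}\},$$
and put $x=n^2a^2\le1$. Then $Z=\tau\zeta\psi$. Choose $H$ so that $H_Z(\{1\})=1/2$.

The reflection $t_1\mapsto1-t_1$ shows that $f_Z(\phi)=0$. Hoeffding's lemma then gives $\log f_Z(e^{\theta\phi})\le\theta^2/2$. With $\rho$ as in the previous proof and $n\ge4$,
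$$\rho(1)\ge\log Ee^{na\xi-na^2\xi^2/2}=\frac{x}{2(1+na^2)}-\frac12\log(1+na^2)\ge\frac x8.$$
Thus $H_W(\{1\})-\frac12=\frac12\tanh(\rho(1)/2)\ge x/40$.

Let $\hat f_{W,1}$ and $\hat f_{Z,1}$ be the predictive densities given $\tau=1$. We claim that $\hat f_{Z,1}(\psi)\ge1/4$ for large $n$, uniformly in $j$. Otherwise, integration by parts would give $\zeta$ a posterior mean of at least $0.45n$ in the imputed model. Its posterior variance is at most one. So $\hat f_{Z,1}(\psi)=EB'(\zeta)$ would be close to one, a contradiction.

By Theorem 3.1(a) and Pinsker's inequality, $\|\hat f_{W,1}-\hat f_{Z,1}\|_1\le7Na^2$. Given $\tau=0$ both predictive densities are uniform, and $\int\psi=0$. Therefore, for large $n$,
$$\hat f_W(\psi)-\hat f_Z(\psi)\ge\frac x{160}-7Na^2\ge\frac x{320}.$$
Pinsker's inequality completes the proof. ∎

### Proof of Theorem 4.1

Fix $\gamma$, write $c=c(\gamma)$, and let $L=Ee^{\ell(W)}$ be the marginal likelihood. Put $\epsilon=(1+nc^2)^{-1/(2q)}$. Choose cubes in $\mathcal I$ of side $\epsilon$, the $i$th containing $y_i$, and let $\bar W_i$ be the average of $W$ over the $i$th cube. Jensen's inequality gives $A(W)\ge d\log\epsilon+\bar W_i$. Hence
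$$\ell(W)\le-nd\log\epsilon+\sum_i\{W(y_i)-\bar W_i\}.$$
The sum is centered normal with variance at most $n^2c^2d^q\epsilon^{2q}\le nd^q$. So $L\le D^ne^{nd^q/2}$.

In the other direction, two uses of Jensen's inequality give
$$\log L\ge-nEA(W-W(0))\ge-nc^2d^q/2.$$
If $c_0$ is a median of $c(\gamma)$, then $\int L\,dH\ge\frac12e^{-nc_0^2d^q/2}$.

The posterior is therefore proper, and $dH_W/dH\le C^ND^n$. The increments of $Z$ have no larger variance than those of $W$, so the same holds for $H_Z$. Now apply Theorem 3.1(b), and bound each posterior mean of $v(\gamma)^2$ by its posterior $L^p$ norm. For the last assertion, take $p=1$ and use $v(\gamma)\le c(\gamma)^2\delta^{2q}$. ∎

### Proof of Corollary 5.1

Let $U$ be a Gaussian process on $[0,1]$ with covariance $e^{-\beta^2(s-t)^2}$. Its $M$th derivative has variance $\beta^{2M}(2M)!/M!\le(2M\beta^2)^M$.

The error of Lagrange interpolation at the $M$ grid points $x_i$ is an $M$th divided difference times $\prod_i(t-x_i)$. By the Hermite-Genocchi formula, the divided difference has standard deviation at most $\operatorname{sd}(U^{(M)})/M!$. The product is at most $M!\,(2/M)^M$ in absolute value. So the imputation variance of $U$ is at most $(8\beta^2/M)^M$.

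For a product covariance on a product grid, the imputation variance is $\tau^2\{1-\prod_l(1-v_l)\}$, where the $v_l$ are the one dimensional variances. With $\beta_*=\max_l\beta_l$, this gives
$$v(\gamma)\le d\tau^2(8\beta_*^2/M)^M.$$

We may take $q=1$ and $c(\gamma)=\sqrt2\,\tau\beta_*$. Theorem 4.1 with $p=N$ then yields
$$\sup_{\mathbf y}K_n\le CN^{4+d/2}(8/M)^{2M}\,\big\|(1+\tau)^{d+4}\big\|_{L^N(H)}\,\big\|(1+\beta_*)^{4M+d}\big\|_{L^N(H)}.$$
Both $\tau^2$ and $e^{\beta_l/\lambda}$ have a finite exponential moment, so their $L^p$ norms are $O(p)$. Since $\beta_l/\lambda\le\log p+e^{\beta_l/\lambda}/p$, we get $\|1+\beta_*\|_{L^p}\le C\log(p+1)$.

The two norms in the display are thus at most $CN^{2+d/2}$ and $\{C\log(NM)\}^{4M+d}$. The first claim follows from $\log^d(NM)\le CN2^M$. If $C'$ is large and $M\ge C'\log^2(N+1)$, then $C\log^2(NM)/M\le e^{-1}$ and $N^{d+7}\le e^M$. This gives the second claim. ∎

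### Proof of Proposition 5.2

The reproducing kernel Hilbert space $\mathbb H$ of $W$ is norm equivalent to the Sobolev space $H^{\nu+d/2}(\mathcal I)$, and $v\le C\delta^{2\nu}$ (Wendland 2005, Chapters 10 and 11). Theorem 3.3(b) therefore gives the upper bound.

**Reduction to best approximation.** Martingale convergence gives $\hat f_W\to f_W$ in $L^1$ almost surely. Let $\mathcal Z$ be the span of the $\psi_i$. On $\mathcal Z$ modulo constants, the concave functions $\ell/n$ converge almost surely, and locally uniformly, to $f_W(z)-A(z)$. This limit is strictly concave. It tends to $-\infty$ along every ray, because $f_W>0$. The imputed posterior therefore concentrates at its maximizer $z^*$, and $\hat f_Z\to f_{z^*}$ in $L^1$. Lower semicontinuity of $K$ and Fatou's lemma give
$$\liminf_nEK_n\ge E\inf_{z\in\mathcal Z}K(f_W,f_z).$$

Suppose that $|g|\le f_W$ and that $g$ is orthogonal in $L^2$ to $\mathcal Z$ and to the constants. Then $f_W-g$ is a density, and for every $z\in\mathcal Z$,
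$$K(f_W,f_z)=K(f_W-g,f_z)-K(f_W-g,f_W)+\int gW\ge\int gW-\int\frac{g^2}{f_W}. \tag{7}$$

**Choice of $g$.** Split $\mathcal I$ into $k$ equal cubes, where $k\asymp m$, $k\ge2m+2$ and $k$ exceeds a large constant. In the cubes place rescaled copies $\phi_1,\dots,\phi_k$ of one smooth bump, with $|\phi_i|\le1$ and $\int\phi_i^2=b_1/k$.

Scaling, and interpolation between Sobolev norms of integer order, give $\|\sum x_i\phi_i\|_{\mathbb H}\le|x|/a$ with $a=b_2k^{-\nu/d}$. Here $b_1,b_2>0$ are constants. Hence $\sigma_\gamma-a^2\sum\phi_i\otimes\phi_i$ is a covariance. We may thus write
$$W=W'+a\sum_i\eta_i\phi_i,$$
where $\eta$ is standard normal in $\mathbb R^k$ and independent of the centered Gaussian process $W'$.

Let $Q$ be the orthogonal projection onto the set of $x\in\mathbb R^k$ for which $\sum x_i\phi_i$ is orthogonal to $\mathcal Z$ and the constants. Its rank is at least $k/2$. Fix $\epsilon>0$ with $\Pr(\min f_W\ge2\epsilon)\ge0.9$, and take $g=\epsilon a\sum_i(Q\eta)_i\phi_i$.

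By symmetry, $\int gW'\ge0$ with probability at least $1/2$. The events $|Q\eta|^2\ge k/4$ and $a\max_i|(Q\eta)_i|\le1$ have probabilities tending to one with $k$, uniformly in $Q$. So with probability at least $1/4$, these three events hold together with $\min f_W\ge2\epsilon$. In that case $|g|\le\epsilon$, and the right side of (7) is at least
$$\frac{\epsilon a^2b_1|Q\eta|^2}{2k}\ge\frac{\epsilon b_1a^2}8.$$
Since $a^2\asymp m^{-2\nu/d}$, the proof is complete. ∎
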